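\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathbf{K}}

\begin{document}
\title{A Short Proof of the Vanishing Threshold for\\
Random Industrial SAT with Small Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random industrial SAT model of Barak-Pelleg, Berend and Saunders, $n$
variables are divided into communities of size $h$. Suppose that each clause,
with a fixed positive probability, consists of $k$ variables from one
community, where $k$ is fixed. The main theorem of these authors gives
conditions under which communities of at most logarithmic size lower the
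satisfiability threshold or make it vanish.

We give a short proof of this theorem. Once the number of clauses is made
Poisson, the relevant probabilities are products, and Chebyshev's inequality
leads back to the original model. Known bounds on the classical threshold are
needed only to match the constants in the statement. The proof yields more: if
$h=n^{o(1)}$ and $\gamma>1-2^{-k}$ is fixed, then $n^{\gamma}$ clauses are
unsatisfiable with high probability, so that the threshold is $0$ for all such
$h$. One part of the original statement needs an additional hypothesis when
$k=2$ and $h\in\{2,3\}$. We supply this hypothesis and show that it is
necessary.
\end{abstract}

\section{Introduction}

The Boolean satisfiability problem asks whether a given formula can be made
true by assigning truth values to its variables. A \emph{literal} is a variable
or a negated variable, a \emph{clause} of length $k$ is a disjunction of $k$
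literals on distinct variables, and an \emph{instance} is a conjunction of
clauses. We call an instance SAT if some assignment makes it true, and UNSAT if
none does.

In random $k$-SAT, one draws $m$ clauses of length $k$ on $n$ variables,
uniformly and independently. The \emph{density} of the instance is $m/n$. An
event holds \emph{with high probability} (w.h.p.) if its probability tends to
$1$ as $n\to\infty$. For $k\ge2$, let $r_k^*$ be the infimum of the densities
at which random $k$-SAT is UNSAT w.h.p. That the instance is SAT w.h.p.\ at all
smaller densities was proved for $k=2$ in \cite{CR,Goerdt} and for large $k$ in
\cite{DSS}. Proofs for all $k$ were announced in 2026 \cite{Carenini,OpenAI}.
For our purposes, two old facts suffice:
\begin{equation}\label{classical}
r_2^*=1,\qquad\qquad r_k^*\ge 2^k/k\quad(k\ge3).
\end{equation}
The first is from \cite{CR,Goerdt}. The second is due to Chao and Franco
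\cite{CF} (see also \cite[Sec.~2.1]{AM}), who showed that, for $k\ge3$ and any
fixed density below $2^k/k$, the instance is SAT with probability bounded away
from $0$.

Instances coming from applications often have groups of variables, called
\emph{communities}, which contain many of the clauses. Gir\'aldez-Cru and Levy
\cite{GL} proposed a random model with this feature. Barak-Pelleg, Berend and
Saunders \cite{BBS}, continuing \cite{BB}, studied the threshold in a more
general model. Their main theorem \cite[Theorem~3.2]{BBS} shows that small
communities lower the threshold, and that very small ones bring it down to $0$.

The proof in \cite{BBS} looks for the community with the most clauses. For
growing communities, it applies the maximum load estimates of Raab and Steger
\cite{RS}, with a separate calculation for each of three ranges, to show that
the density in this community exceeds $r_k^*$. For bounded communities, it uses
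an amplification lemma and an occupancy theorem, whose proof involves the
second moment method, negative association and Brun's sieve.

We look instead for $k$ variables on which all $2^k$ possible clauses have been
drawn. If the number of clauses is Poisson, these events are independent for
distinct $k$-sets of variables, even overlapping ones. This gives one
inequality from which all the unsatisfiability assertions follow, with no need
to estimate a maximum load. The satisfiability assertions follow from a second
inequality of the same kind.

Neither ingredient is new. The obstruction formed by $2^k$ clauses is used in
\cite{BBS} itself for bounded communities, and by Friedrich et al.\
\cite{FKRSS} for power-law instances. Closest to our argument is that of
Bl\"asius et al.\ \cite{BFGLR}, who find this obstruction in a geometric model
by showing that many clauses fall on few $k$-sets. Poissonization is a standard
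device; see \cite[Ch.~5]{MU}. Our contribution is the observation that the two
together give the entire theorem, over a wider range of parameters.

Section~\ref{model} recalls the model. Section~\ref{results} contains the
statements, including a necessary correction to the theorem for clauses of
length $2$ in communities of size $2$ or $3$. The proofs are in
Section~\ref{proofs}, and Section~\ref{conclusions} has some closing comments.

\section{The Model of Random Industrial SAT}\label{model}

We keep the notation of \cite{BBS}. The $n$ variables are split into $B=B(n)$
communities, each of size $h=h(n)$, so that $n=Bh$. Let
$k_1\ge\dots\ge k_\ell\ge1$. A clause has \emph{type} $\K=(k_1,\dots,k_\ell)$
if it meets exactly $\ell$ communities, in $k_1,\dots,k_\ell$ variables
respectively. It is understood that $k_1\le h$ and $\ell\le B$. Write $P_{\K}$
for the uniform distribution on the clauses of type $\K$.

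Fix distinct types $\K_1,\dots,\K_T$ and positive weights $p_1,\dots,p_T$ with
sum $1$, none depending on $n$, and put $P=\sum_{t=1}^T p_tP_{\K_t}$. A random
instance in $F(n,m,B,P)$ is the conjunction of $m$ independent clauses with
distribution $P$. For example, $F(n,m,1,P_{(k)})$ is random $k$-SAT. We denote
by $Q$ the probability that the instance is SAT. Note that $Q$ is
non-increasing in $m$.

Throughout, one of the types is the single-community type $(k)$, where $k\ge1$,
and $p>0$ is its weight. Thus $T=1$ means that $P=P_{(k)}$. Put
\[
s=2^k,\qquad N=B\binom hk .
\]
There are $N$ sets of $k$ variables lying within a community, and each carries
$s$ clauses. Each of these $sN$ clauses has probability $p/(sN)$ under $P$.

\section{The Main Results}\label{results}

Our first statement locates the transition, up to a factor of $n^{o(1)}$, when
the communities are of subpolynomial size and $T=1$. Its first part holds for
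every $T$.

\begin{prop}\label{subpoly}
Let $\I$ be a random instance in $F(n,m,B,P)$, where $h=n^{o(1)}$, and let
$\gamma$ be fixed.
\begin{description}
\item[(a)] If $\gamma>1-1/2^k$ and $m=\Omega(n^\gamma)$, then $\I$ is UNSAT
w.h.p.
\item[(b)] If $\gamma<1-1/2^k$, $m=O(n^\gamma)$ and $T=1$, then $\I$ is SAT
w.h.p.
\end{description}
\end{prop}

The next statement is the main theorem of \cite{BBS}. We have added the
condition for $k=2$ in part (c) and the last sentence of part (d). Parts
(b)--(d) will all be special cases of Proposition~\ref{subpoly}.(a).

\begin{thm}\label{main}
Let $\I$ be a random instance in $F(n,m,B,P)$, where $m=m(n)$ and $(k)$ is one
of the clause types. In (c) and (d), which involve $r_k^*$, let $k\ge2$.
\begin{description}
\item[(a)] Suppose that $h=O(1)$.
\begin{description}
\item[(i)] For $m=o(n^{1-1/2^k})$ and $T=1$, the instance is SAT w.h.p.
\item[(ii)] For $m=\Theta(n^{1-1/2^k})$, the probability $Q$ is bounded away
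from $1$ as $n\to\infty$. When $T=1$, it is also bounded away from $0$.
\item[(iii)] For $m=\omega(n^{1-1/2^k})$, the instance is UNSAT w.h.p.
\end{description}
\item[(b)] Suppose that $h=o(\ln n/\ln\ln n)$ and $m=\Omega(n/\ln^\theta n)$
for a constant $\theta$. Then $\I$ is UNSAT w.h.p.
\item[(c)] Suppose that $h=o(\ln n)$ and $m=\Omega(ne^{-\beta\ln n/h})$ for a
constant $\beta<1/r_k^*$. If $k=2$, suppose also that $\beta<h/4$ for all large
$n$. Then $\I$ is UNSAT w.h.p.
\item[(d)] Suppose that $h=O(\ln n)$ and $T=1$. For some $\varepsilon_0>0$, the
instance is UNSAT w.h.p.\ whenever $m=\alpha n$ with a fixed
$\alpha>r_k^*-\varepsilon_0$. In fact, one may take $\varepsilon_0=r_k^*$, and
$T$ may be arbitrary.
\end{description}
\end{thm}

\begin{rem}\label{correction}
Since $r_2^*=1$, the condition added in (c) is automatic unless $h\in\{2,3\}$.
Without it, (c) contradicts (a). For example, take $k=h=2$, $T=1$, $\beta=0.9$
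and $m=\lceil n^{0.55}\rceil$. The other hypotheses of (c) hold, but
$m=o(n^{3/4})$, so that $\I$ is SAT w.h.p.

Nor can the condition be weakened. Suppose that $k=2$ and $h/4\le\beta<1$ for
infinitely many $n$, and take $T=1$ and $m=\lceil n^{1-\beta/h}\rceil$. Along
these $n$ we have $h\le3$ and $m=O(n^{3/4})$, so that $Q$ is bounded away from
$0$ by (a).(ii) and monotonicity. (The argument for (c) in \cite{BBS} applies
the definition of $r_k^*$ to a single community, which presupposes that
$h\to\infty$.)
\end{rem}

Both results come from the following two inequalities, which hold for all
community sizes.

\begin{lem}\label{bounds}
Let $c=(p/(4s))^s$. For every $m\ge1$,
\begin{equation}\label{upper}
Q\le\exp\left(-c\min\left\{N,\frac{m^s}{N^{s-1}}\right\}\right)+\frac2m .
\end{equation}
If $T=1$ and $2m\le B$, then also
\begin{equation}\label{lower}
Q\ge\left(1-\left(\frac{2m}{B}\right)^{s}\right)^{B}-\frac2m .
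\end{equation}
\end{lem}

Poissonization also shortens the proof of the companion result on $2$-SAT
\cite[Theorem~3.6]{BBS}, which we state with its cases regrouped. Like the
original proof, ours relies on the scaling window theorem of \cite{BBCKW}. That
theorem plays no role in the results above.

\begin{thm}\label{twosat}
There is an $\varepsilon_1\in(0,1)$ such that the following holds for a random
instance $\I$ in $F(n,\alpha n,B,P_{(2)})$, with $\alpha$ fixed.
\begin{description}
\item[(a)] Let $1-\varepsilon_1<\alpha<1$. Then $\I$ is UNSAT w.h.p.\ if
$h=o(\sqrt n)$, and SAT w.h.p.\ if $h=\omega(\sqrt n)$. If $h=\Theta(\sqrt n)$,
then $Q$ is bounded away from $0$ and $1$.
\item[(b)] Let $\alpha=1$. Then $\I$ is UNSAT w.h.p.\ if $h=o(n)$. If
$h=\Theta(n)$, then $Q$ is bounded away from $0$ and $1$.
\end{description}
By monotonicity, the conclusions ``UNSAT w.h.p.'' extend to all larger
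$\alpha$, and the conclusion ``SAT w.h.p.'' to all smaller $\alpha$.
\end{thm}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{subpoly}]
Since $n/h=B\le N\le Bh^k$, both $B$ and $N$ are $n^{1+o(1)}$.

(a) We have $m^s/N^{s-1}\ge n^{s\gamma-(s-1)-o(1)}\to\infty$. As $N$ and $m$
also tend to infinity, \eqref{upper} gives $Q\to0$.

(b) By monotonicity, we may take $\gamma>0$ and $m=\lceil n^\gamma\rceil$. For
large $n$ we have $2m\le B$, and \eqref{lower} gives
$Q\ge1-(2m)^s/B^{s-1}-2/m\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) We may assume that $m\to\infty$. This is automatic in (ii) and (iii), and
in (i) we may replace $m$ by $\max\{m,\lceil\ln n\rceil\}$. Put
$x=m/n^{1-1/s}$. Both $B$ and $N$ are $\Theta(n)$, so \eqref{upper} becomes
\[
Q\le e^{-\Omega(\min\{n,\,x^s\})}+o(1).
\]
This proves (iii) and the first assertion of (ii). If $T=1$ and $x=O(1)$, then
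$m/B\to0$, and \eqref{lower} becomes
\[
Q\ge e^{-O(x^s)}-o(1).
\]
This proves (i) and the second assertion of (ii).

(b), (d) Here $h=n^{o(1)}$ and $m\ge n^{1-o(1)}$; in (d) this is so for every
$\alpha>0$. Apply Proposition~\ref{subpoly}.(a).

(c) Here $h=n^{o(1)}$ and $m=\Omega(n^{1-\beta/h})$. For large $n$ we have
$\beta/h<1/s$. Indeed, this is obvious if $h\to\infty$. In general, it is
assumed for $k=2$, while for $k\ge3$ we have $\beta<1/r_k^*\le k/s\le h/s$ by
\eqref{classical}. Since $h$ is a positive integer, the values $\beta/h$ cannot
accumulate at $1/s$. Hence $m=\Omega(n^\gamma)$ for a fixed $\gamma>1-1/s$, and
Proposition~\ref{subpoly}.(a) applies again.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bounds}]
Draw an infinite sequence of independent clauses from $P$. Let $\I$ consist of
the first $m$ of them and $\I_\lambda$ of the first $M$, where $M$ is an
independent Poisson variable with mean $\lambda$. The probability that each
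possible clause $C$ occurs exactly $a_C$ times in $\I_\lambda$ is, with
$a=\sum_Ca_C$,
\[
\frac{e^{-\lambda}\lambda^a}{a!}\cdot a!\prod_C\frac{P(C)^{a_C}}{a_C!}
=\prod_C\frac{e^{-\lambda P(C)}(\lambda P(C))^{a_C}}{a_C!}.
\]
Thus the multiplicities of the clauses are independent Poisson variables with
means $\lambda P(C)$. By Chebyshev's inequality, outside an event of
probability at most $\lambda/(\lambda-m)^2$,
\begin{equation}\label{coupling}
\I_\lambda\subseteq\I\quad\text{if }\lambda<m,
\qquad\qquad
\I\subseteq\I_\lambda\quad\text{if }\lambda>m.
\end{equation}
This error bound equals $2/m$ both for $\lambda=m/2$ and for $\lambda=2m$.

Take $\lambda=m/2$. Since $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, each
clause of type $(k)$ appears in $\I_\lambda$ with probability
\[
q=1-e^{-pm/(2sN)}\ge\frac{p}{4s}\min\left\{1,\frac mN\right\}.
\]
If all $s$ clauses on one of the $N$ sets of $k$ variables appear, then
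$\I_\lambda$ is UNSAT, as every assignment violates one of them. Distinct sets
carry disjoint families of clauses. Hence $\I_\lambda$ is SAT with probability
at most $(1-q^s)^N\le e^{-Nq^s}$, and \eqref{upper} follows from
\eqref{coupling}.

Now let $T=1$ and $\lambda=2m$. The numbers of clauses of $\I_\lambda$ in the
$B$ communities are independent Poisson variables with mean $\mu=2m/B\le1$.
Each is at least $s$ with probability
\[
\sum_{j\ge0}e^{-\mu}\frac{\mu^{s+j}}{(s+j)!}\le\mu^s .
\]
A clause excludes a fraction $1/s$ of the assignments, so fewer than $s$
clauses can always be satisfied together. As the communities share no
variables, $\I_\lambda$ is SAT with probability at least $(1-\mu^s)^B$, and
\eqref{lower} follows from \eqref{coupling}.
\end{proof}

This completes the proof of the main theorem. For Theorem~\ref{twosat} we need
the following consequence of \cite[Theorem~1.1]{BBCKW}, in its version for
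independently included clauses \cite[Sec.~3]{BBCKW}. Include each clause of
length $2$ on $h$ variables independently with probability $q$, and let $u$ be
the probability that the result is UNSAT. There is an absolute constant
$\varepsilon_1\in(0,1)$ such that, as $h\to\infty$,
\begin{equation}\label{window}
\begin{aligned}
&u=\Theta(1/h)&&\quad\text{if }2hq\to\alpha\in(1-\varepsilon_1,1),\\
&u\text{ is bounded away from $0$ and $1$}&&\quad\text{if }2hq=1+o(h^{-1/3}).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{twosat}]
Passing to subsequences, we may assume that $h$ is bounded or tends to
infinity. The first case is covered by Proposition~\ref{subpoly}.(a). In the
second, let $m=\alpha n$ and $\lambda_\pm=m\pm m^{3/5}$, so that
\eqref{coupling} fails with probability $O(n^{-1/5})$. The $2n(h-1)$ possible
clauses appear in $\I_{\lambda_\pm}$ independently, each with probability
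$q_\pm=1-\exp\bigl(-\lambda_\pm/(2n(h-1))\bigr)$. As $h\le n$,
\[
2hq_\pm=\alpha+O\bigl(n^{-2/5}+h^{-1}\bigr)=\alpha+o(h^{-1/3}).
\]
Let $u_\pm$ be the corresponding values of $u$. The $n/h$ communities are
independent in $\I_{\lambda_\pm}$, and therefore
\[
(1-u_+)^{n/h}-o(1)\le Q\le(1-u_-)^{n/h}+o(1).
\]
By \eqref{window}, both powers are $e^{-\Theta(n/h^2)}$ in part (a) and
$e^{-\Theta(n/h)}$ in part (b). All the assertions follow.
\end{proof}

\section{Conclusions}\label{conclusions}

When the communities are small and a fixed proportion of the clauses are of
type $(k)$, the threshold vanishes for a local reason. These clauses have so
few $k$-sets available that one set receives all $2^k$ sign patterns. In
particular, for communities of logarithmic size, where \cite{BBS} shows that
the threshold drops below $r_k^*$, it is in fact $0$.

The argument extends to some communities of polynomial size. For $k\ge2$, since
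$n/h\le N\le nh^{k-1}$, inequality \eqref{upper} shows that the threshold
vanishes whenever $h^{(k-1)(2^k-1)}=o(n)$. We do not claim that this range is
optimal. For larger communities, it is natural to look for unsatisfiable
sub-instances on more than $k$ variables. Their copies may share clauses, so
the independence used here would no longer be available.

\end{document}
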